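# Recovery of Disjoint or Random Sparse Sources From Noiseless Gaussian Measurements of Their Mixtures: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear mixing multiple measurement vector (MMV) problem of Fouladi, Chiu, Rao and Balasingham, one observes $Y=\Phi SA$. Here $\Phi$ is a known $M\times N$ dictionary, $S$ consists of $L$ sources that are $r$-sparse, and $A$ is unknown and invertible. Their uniqueness condition asks for $(L+1)r$ measurements. We ask how much of the factor $L$ an efficient method has to pay when the data are noiseless and $\Phi$ is Gaussian and independent of $S$. For disjointly supported sources, we show that polynomially many linear programs recover $X=SA$ exactly, with high probability, from $O(L+r\log N+r\sqrt{L\log N})$ measurements. The amplitudes and the mixing matrix are arbitrary. Up to logarithmic factors, the same count suffices for overlapping i.i.d. sparse sources with bounded symmetric amplitudes, when $r$ is at least polylogarithmic in $N$. For flat disjoint sources and very wide dictionaries, we find the exact phase transition of the basic program. Finally, if $N\ge(Lr)^3$ and $\max\{L,\log N\}\le M\le c\,r\sqrt{L\log N}$, then polynomials of degree $\log N$ cannot even detect the sources.**

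***Index Terms*—Multiple measurement vectors, compressed sensing, blind source separation, linear programming, low-degree polynomials.**

## I. Introduction

In compressed sensing, an $r$-sparse vector $x\in\mathbb R^N$ is recovered from $y=\Phi x\in\mathbb R^M$. For a Gaussian $\Phi$, $\ell_1$ minimization needs $O(r\log N)$ measurements. The MMV problem replaces $x$ by a matrix $X$ with a small number $\mathcal R(X)$ of nonzero rows. Motivated by photoplethysmography, Fouladi *et al.* [1] introduced the refinement

$$Y=\Phi X,\qquad X=SA, \tag{1}$$

in which the columns $s_1,\dots,s_L$ of $S$ are sparse and $A\in\mathbb R^{L\times L}$ is unknown and invertible. They proved that minimizing $\sum_i\|s_i\|_0$ determines $X$ if

$$\max_i\|s_i\|_0+\sum_i\|s_i\|_0<\operatorname{Spark}(\Phi). \tag{2}$$

For a Gaussian dictionary and sources of sparsity $r$, this means $M\ge(L+1)r$. Their Bayesian algorithms are not proved to reach the minimizer.

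If $A$ were known, $O(r\log N)$ measurements would suffice. What does ignorance of $A$ cost an efficient algorithm? In particular, can it recover $X$ from far fewer Gaussian measurements than $X$ has nonzero rows?

Methods that use only row sparsity [2], [3] cannot, because even a known support leaves $X$ undetermined when $M<\mathcal R(X)$. Sparse Bayesian learning can identify supports larger than $M$ from many uncorrelated snapshots [4], but that guarantee concerns only the support. Guarantees for sparse canonical correlation analysis [5]–[7] are also expressed through row sparsity. Compressive source separation was analyzed in [8] with known mixing. The closest result for unknown mixing is due to Sharan *et al.* [9]. For random sources and a sparse binary $\Phi$ with $O((L+r)\log N)$ rows, they show that $(\Phi S)A$ is the sparsest factorization of $Y$. Their theorem does not supply an efficient way to find it.

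Our algorithm descends from that of Spielman, Wang and Wright [10] for uncompressed data, which minimizes the $\ell_1$ norm over a subspace under one linear normalization. It handles random sources of density up to order $1/\sqrt L$. Demanet and Hand [11] obtained a similar law for one sparse vector planted among at most $N/32$ random vectors. In (1), the set of candidates contains $\ker\Phi$ and has dimension $N-M+L$, so neither result applies when $M\ll N$. We also use the dual certificate method [12], the exchange of seed size for running time known from sparse PCA [13], and the low-degree framework described in [14].

The contributions, all for noiseless data and a Gaussian dictionary independent of the sources, are the following.

- Disjointly supported sources with arbitrary amplitudes are recovered from $O(L+r\log N+r\sqrt{L\log N/t})$ measurements by $N^{O(t)}$ linear programs, for any $1\le t\le r$.
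- A similar bound with $t=2$ holds for overlapping random sources, for every $N>M$.
- For flat disjoint sources, $L\to\infty$ and $\log M=o(\log N)$, the threshold of the basic program is determined with its constant.
- For $N\ge(Lr)^3$, the term $r\sqrt{L\log N/t}$ is matched up to a constant by a lower bound for polynomials of degree $t\log N$.

To our knowledge, these are the first guarantees of efficient exact recovery in (1) from fewer than $\mathcal R(X)$ Gaussian measurements.

Section II states the problem and Section III gives the algorithm. Section IV contains the recovery conditions and Section V the limits. The longer proofs are in the appendices.

*Notations:*

- $\|\cdot\|$ is the Euclidean or operator norm, $e_k$ is a coordinate vector, and $\phi_k=\Phi e_k$.
- $\mathbb R^T$ is the space of vectors supported in $T$, and $x_T$ is the projection of $x$ onto it.
- $P_{\mathcal F}$ is the orthogonal projector onto $\mathcal F$, and $P_{\mathcal F}^\perp=I-P_{\mathcal F}$.
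- $c,C,C_0,\dots$ are positive absolute constants, and $\lesssim$ hides an absolute constant.

## II. Problem Statement

Throughout, $2\le L<M<N$ and $m=M-L$. The entries of $\Phi$ are i.i.d. $\mathcal N(0,1)$ and independent of $S$, which has rank $L$. Put

$$\mathcal V=\operatorname{col}(S),\qquad \mathcal W=\operatorname{col}(Y)=\Phi\mathcal V.$$

It is enough to find $\mathcal V$, since $X=B(\Phi B)^\dagger Y$ for any basis matrix $B$ of $\mathcal V$. We find $\mathcal V$ from $\Phi$ and $\mathcal W$ alone, so $A$ may be any invertible matrix. A dimension count allows candidates to be verified.

**Lemma 1.** *Almost surely, $\Phi$ is injective on $\mathcal V$, and every $x$ with $\|x\|_0\le m$ and $\Phi x\in\mathcal W$ lies in $\mathcal V$.*

*Proof.* The finitely many spaces $\mathcal V+\mathbb R^T$ with $|T|\le m$ have dimension at most $M$. Hence $\Phi$ is almost surely injective on all of them. □

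**Remark 1.** Our guarantees hold for each $S$ with high probability. Below (2), no guarantee can hold for all $S$ at once. If $M<(L+1)r$, a null vector of $\Phi$ with $M+1$ nonzero entries splits into $L+1$ disjoint nonzero $r$-sparse pieces, and any $L$ of them produce the same $\mathcal W$.

## III. Recovery by Linear Programming

For $b\in\mathbb R^M$, consider

$$\mathrm{LP}(b):\qquad \min_x\|x\|_1\quad\text{subject to}\quad \Phi x\in\mathcal W,\quad \langle b,\Phi x\rangle=1. \tag{3}$$

The basic choice is a dictionary atom, $b=\phi_j$. Remark 3 explains why this normalization is better than $x_j=1$.

Let $\mathcal A_t$ consist of the vectors $a/\|a\|$ with $a\in\{0,\pm1\}^N$ and $1\le\|a\|_0\le t$. For $x\ne0$, define

$$\rho(x)=\frac{\|x\|_1}{\max_{a\in\mathcal A_t}\langle a,x\rangle},\qquad \operatorname{key}(x)=\big(\rho(x),\ \|x\|_0,\ \min\operatorname{supp}x\big).$$

Keys are compared lexicographically.

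**Algorithm 1.** Set $\mathcal V_0=\{0\}$ and repeat the following at most $L$ times.

1. For each $a\in\mathcal A_t$, compute one solution of $\mathrm{LP}(P^\perp_{\Phi\mathcal V_0}\Phi a)$. Keep the solutions with at most $m$ nonzero entries, and report failure if there are none.
2. If $\mathcal V_0$ and the kept vectors span $L$ dimensions, take a basis $B$ of their span and return $B(\Phi B)^\dagger Y$.
3. Otherwise, enlarge $\mathcal V_0$ by the kept vector with the smallest key.

The algorithm solves at most $L(2N)^t$ linear programs and does not need to know $r$. By Lemma 1, any matrix it returns is almost surely $X$.

## IV. Conditions for Exact Recovery

### A. Recovery of one source

The next lemma turns a deterministic certificate for the uncompressed problem into a guarantee for (3).

**Lemma 2.** *Fix a subspace $\mathcal V_0\subset\mathcal V$ and a nonzero $s\in\mathcal V$ with support $T$ and sign vector $\sigma$. Fix a unit vector $a\in\mathbb R^T$ and numbers $0<\lambda\le K$. Put $P_1=P_{\mathcal V}-P_{\mathcal V_0}$, $\mathcal U=\mathcal V+\mathbb R^T$ and $\mathcal E=\mathbb R^T\cap s^\perp$. Suppose that:*

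*(i) some $z$ satisfies $z_T=\sigma$, $\|z_{T^c}\|_\infty\le3/4$, $\|z\|^2\le K$ and $P_{\mathcal V}z=\lambda P_1a$;*

*(ii) $\|P_{\mathcal V}^\perp u\|\ge\|u\|/3$ for all $u\in\mathcal E$;*

*(iii) for each $k$, some $v_k\in\mathcal V$ satisfies $P_{\mathcal U}e_k-v_k\in\mathbb R^T\cap\sigma^\perp$ and $\lambda^2\|P_1v_k\|^2\le K$.*

*If*

$$m\ge C_0K\log N\qquad\text{and}\qquad Mm\ge C_0\lambda^2L\log N, \tag{4}$$

*then, with probability at least $1-N^{-6}$, the unique solution of $\mathrm{LP}(P^\perp_{\Phi\mathcal V_0}\Phi a)$ is a multiple of $s$.*

*Proof.* See Appendix A. □

### B. Sources with disjoint supports

This is the setting in which [1, Theorem 3] identifies $S$ and $A$.

**Theorem 1.** *Let the sources be arbitrary nonzero $r$-sparse vectors with disjoint supports, and let $1\le t\le r$ be an integer. If*

$$M-L\ge Cr\log N\qquad\text{and}\qquad M(M-L)\ge \frac{Cr^2L\log N}{t}, \tag{5}$$

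*then, with probability at least $1-N^{-4}$, Algorithm 1 returns $X$ for every invertible $A$.*

*Proof.* See Appendix B. □

Condition (5) holds when $M\ge2C(L+r\log N+r\sqrt{L\log N/t})$. Every nonzero column of $P_{\mathcal V}$ is a multiple of a source, so $S$ and $A$ are also recovered up to permutation and scale.

### C. Example

Let $t=1$, and let every source have exactly $r$ nonzero entries. If $r=L\ge\log N$, then $X$ has $L^2$ nonzero rows and (2) asks for $L^2+L$ measurements. Theorem 1 asks for $O(L^{3/2}\sqrt{\log N})$.

If instead $L\gg r^2\log N$, then $L+Cr^2\log N=(1+o(1))L$ measurements suffice. This is asymptotically one measurement per source, although $\mathcal R(X)=Lr$.

### D. Overlapping random sources

Let $S_{ki}=\delta_{ki}\xi_{ki}$, with all factors independent. The $\delta_{ki}$ are Bernoulli with mean $r/N$. The $\xi_{ki}$ are copies of a symmetric variable $\xi$ with

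$$\mathbb E\xi^2=1,\qquad \mathbb E|\xi|\ge1/2,\qquad |\xi|\le\mu.$$

**Theorem 2.** *In this model, suppose that $r\ge C\mu^2\log^2N$ and*

$$M\ge C\big(L\log N+\mu^2r\log^2N+r\sqrt{L\log N}\big). \tag{6}$$

*Then, with probability at least $1-N^{-4}$, $S$ has rank $L$ and the first round of Algorithm 1 with $t=2$ keeps a multiple of every source. The algorithm then returns $X$ for every invertible $A$.*

*Proof.* See Appendix C. □

**Remark 2.** The theorem allows $N\ll Lr$, in which case $X$ need not have any zero rows. Gaussian and Laplace amplitudes are covered with $\mu=O(\log N)$: condition on all amplitudes being that small, and rescale. This adds at most $N^{-4}$ to the failure probability.

## V. Analysis of the Limits

### A. The phase transition of the basic program

**Theorem 3.** *Let the sources have disjoint supports, each with exactly $r\ge2$ nonzero entries of equal magnitude. Fix $j\in\operatorname{supp}s_1$. Suppose that $L\to\infty$, $\log M=o(\log N)$, and*

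$$2\log N\left(\frac rM+\frac{r(r-1)L}{M(M-L)}\right)\longrightarrow\Theta\in(0,\infty). \tag{7}$$

*With probability tending to one, a multiple of $s_1$ is the unique solution of $\mathrm{LP}(\phi_j)$ if $\Theta<1$, and no multiple of $s_1$ is a solution if $\Theta>1$.*

*Proof.* See Appendix D. □

The first term in (7) alone gives the Donoho–Tanner threshold $M\sim2r\log N$ [15]. The second term is the cost of the unknown mixing. For $\log N\ll L\ll r^2\log N$, the transition is at $M\sim r\sqrt{2L\log N}$ when $r\to\infty$.

**Remark 3.** Suppose that (3) is normalized by $x_j=1$, as in [11]. In the setting of Theorem 3, optimality of the source then requires $q\perp\mathcal W$ with $\phi_j^\top q=1-r$ and $|\phi_k^\top q|\le1$ for $k\ne j$. Inequality (14) below, applied without column $j$, forces $M\ge(2-o(1))(r-1)^2\log N$. For $r=L$, that normalization gains nothing over (2).

### B. A lower bound for low-degree polynomials

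Let $S_0$ be a fixed or random matrix whose columns are disjointly supported $r$-sparse unit vectors, with entries at most $2/\sqrt r$ in magnitude. Obtain $S$ by permuting its rows uniformly at random, and let $A$ be an independent Haar orthogonal matrix. Let $\mathbb P$ be the law of $(\Phi,\Phi SA)$. Let $\mathbb Q$ be the law of $(\Phi,Y)$ when $Y$ is an independent standard Gaussian matrix.

If $M\ge L+r$, then under $\mathbb Q$ almost surely no nonzero $r$-sparse $x$ has $\Phi x\in\operatorname{col}(Y)$. Any method that finds a source therefore distinguishes $\mathbb P$ from $\mathbb Q$.

**Theorem 4.** *Let $\Lambda=\log\big(N/(Lr)^2\big)\ge2$. If $M\ge\max\{L,D\}$ and $M^2D\le cLr^2\Lambda^2$, then every polynomial $f(\Phi,Y)$ of degree at most $D$ satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\frac{2Lr}{\sqrt N}\operatorname{Var}_{\mathbb Q}f. \tag{8}$$

*Proof.* See Appendix E. □

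Take $N\ge(Lr)^3$ large and $D=t\log N\le M$. Then (8) holds, with a vanishing factor, up to a small constant multiple of $M=r\sqrt{L\log N/t}$. This matches the last term of Theorem 1 in all four parameters.

Theorem 4 is unconditional for polynomials, but it is only evidence about general algorithms. The general low-degree conjecture is false [16], and lattice methods can beat low-degree bounds on noiseless discrete data [17]. For the latter reason, the theorem allows continuous amplitudes.

## VI. Conclusion

With a Gaussian dictionary and noiseless data, disjoint or random sparse sources can be recovered efficiently from about $L+r\sqrt L$ measurements of their mixtures, up to logarithmic factors. For wide dictionaries, the square-root term is necessary both for the basic program and for low-degree tests. Noisy observations and Fourier dictionaries are not treated here, and Theorem 4 says nothing when $N\le(Lr)^2$.

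## Appendix A: Proof of Lemma 2

We use three standard estimates [18]. Let $G$ be a standard Gaussian matrix with $n$ rows. Each estimate fails with probability at most $N^{-10}$.

- For fixed $u,v$ and $n\ge\log N$, we have $|\langle Gu,Gv\rangle/n-\langle u,v\rangle|\lesssim\|u\|\|v\|\sqrt{\log N/n}$.
- On a fixed $k$-dimensional subspace, $\|Gu\|/\|u\|$ lies within $\sqrt k+O(\sqrt{\log N})$ of $\sqrt n$.
- A standard Gaussian variable is $O(\sqrt{\log N})$ in magnitude.

We apply them $O(N)$ times, which gives the stated probability.

For a fixed subspace $\mathcal F$, write $\Phi_{\mathcal F}=P^\perp_{\Phi\mathcal F}\Phi$. Given $\Phi P_{\mathcal F}$, this map is distributed, up to an isometry, as $GP^\perp_{\mathcal F}$, where $G$ has $M-\dim\mathcal F$ rows.

Put $\varepsilon=C_0^{-1/2}$, $M_1=M-\dim\mathcal V_0$, $L_1=L-\dim\mathcal V_0$ and $b=\Phi_{\mathcal V_0}a$. Note that $|T|\le K$, $M_1\ge m$ and $L_1/M_1\le L/M$. We build a dual vector $q=q_1+q_2+q_3$.

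*Step 1: the component in $\mathcal W$.* Let $q_1=(\lambda/M_1)P_{\mathcal W}b$. For $v\in\mathcal V$,

$$\langle q_1,\Phi v\rangle=\frac{\lambda}{M_1}\langle\Phi_{\mathcal V_0}a,\Phi_{\mathcal V_0}v\rangle.$$

This has mean $\lambda\langle a,P_1v\rangle=\langle z,v\rangle$. By (iii),

$$|\langle q_1,\Phi v_k\rangle-\langle z,v_k\rangle|\lesssim\sqrt{K\log N/m}\le\varepsilon\quad\text{for all }k. \tag{9}$$

By (ii), $\mathcal V\cap\mathbb R^T=\mathbb Rs$, so $v_k=\sigma_ks/\|s\|_1$ for $k\in T$. Hence $\kappa=\langle q_1,\Phi s\rangle/\|s\|_1$ satisfies $|\kappa-1|\lesssim\varepsilon$.

Let $\mathcal W_1=\mathcal W\cap(\Phi\mathcal V_0)^\perp$, which has dimension $L_1$. Then

$$P_{\mathcal W}b=\Phi_{\mathcal V_0}P_1a+P_{\mathcal W_1}\Phi P_{\mathcal V}^\perp a,$$

and $\Phi P_{\mathcal V}^\perp a$ is independent of $\mathcal W_1$. Thus $\|P_{\mathcal W}b\|\lesssim\sqrt{M_1}\|P_1a\|+\sqrt{L_1}+\sqrt{\log N}$. Since $\lambda\|P_1a\|\le\|z\|\le\sqrt K$ and $\lambda\le K$,

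$$\sqrt{\frac{M_1}{m}}\,\|q_1\|\lesssim\sqrt{\frac Km}+\lambda\sqrt{\frac{L}{Mm}}+\frac{K\sqrt{\log N}}{m}\lesssim\frac{\varepsilon}{\sqrt{\log N}}. \tag{10}$$

*Step 2: the signs on $T$.* Let $g=\kappa\sigma-(\Phi^\top q_1)_T$. By the definition of $\kappa$, we have $g\in\mathcal E$. Since $\Phi^\top q_1=\Phi_{\mathcal V_0}^\top q_1$, we also have $\|g\|\lesssim\sqrt K+\sqrt{M_1}\|q_1\|$.

By (ii) and (4),

$$\|\Phi_{\mathcal V}u\|\ge\sqrt m\,\|u\|/6\qquad(u\in\mathcal E). \tag{11}$$

So there is $q_2\in\Phi_{\mathcal V}\mathcal E$ with $P_{\mathcal E}\Phi^\top q_2=g$, and by (10),

$$\|q_2\|\le6\|g\|/\sqrt m\lesssim\varepsilon/\sqrt{\log N}.$$

As $q_2\perp\mathcal W$, we have $\Phi^\top q_2\perp s$. Hence $(\Phi^\top q_2)_T=g$. Both $q_1$ and $q_2$ lie in $\Phi\mathcal U$ and depend only on $\Phi P_{\mathcal U}$.

*Step 3: the entries outside $T$.* Let $m'=M-\dim\mathcal U\ge m/2$ and $q_3=\Phi_{\mathcal U}z/m'$. Since $q_3\perp\Phi\mathcal U$,

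$$P_{\mathcal W}q=q_1,\qquad(\Phi^\top q)_T=\kappa\sigma. \tag{12}$$

For $k\notin T$, write $e_k=v_k+u_k+f_k$, where $u_k\in\mathbb R^T\cap\sigma^\perp$ and $f_k=P_{\mathcal U}^\perp e_k$. We compare $\Phi^\top q$ with $z$ on each part.

On $v_k$, they differ by $O(\varepsilon)$, by (9) and (12). On $u_k$, both vanish. For $f_k$, condition on $\Phi P_{\mathcal U}$. Then $\langle q_1+q_2,\Phi f_k\rangle$ is centered Gaussian with variance $O(\varepsilon^2/\log N)$, so it is $O(\varepsilon)$. Moreover,

$$\langle q_3,\Phi f_k\rangle=\langle\Phi_{\mathcal U}z,\Phi_{\mathcal U}f_k\rangle/m'=\langle z,f_k\rangle+O(\varepsilon).$$

Therefore $|\phi_k^\top q|\le3/4+O(\varepsilon)<\kappa$ when $C_0$ is large.

*Step 4: optimality.* Every feasible $x$ satisfies

$$\kappa\|x\|_1\ge\langle q,\Phi x\rangle=\langle q_1,\Phi x\rangle=\lambda/M_1,$$

and equality requires $x\in\mathbb R^T$. Since $\langle b,\Phi s\rangle=M_1\kappa\|s\|_1/\lambda>0$, the vector $s/\langle b,\Phi s\rangle$ is feasible and attains equality. A feasible $x\in\mathbb R^T$ has $\Phi_{\mathcal V}x=0$, so it is a multiple of $s$ by (11). □

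## Appendix B: Proof of Theorem 1

Number the sources by increasing key. This order does not depend on $\Phi$.

Fix $n\le L$. We apply Lemma 2 with $s=s_n$, $\mathcal V_0=\operatorname{span}(s_1,\dots,s_{n-1})$, $\lambda=\rho(s)$, $z=\sigma$ and $K=r$. Let $a$ maximize $\langle a,s\rangle$ over $\mathcal A_t$. It is supported in $T$, because deleting other coordinates and renormalizing would increase the value.

The $t$ largest entries of $s$ carry at least a fraction $t/r$ of $\|s\|_1$, so $\lambda\le r/\sqrt t$. Also,

$$\lambda\le\rho(s_i)\le\|s_i\|_1/\|s_i\|_\infty\qquad(i\ge n).$$

Condition (i) follows by pairing with each source. Condition (ii) holds because $\mathcal E\perp\mathcal V$. For (iii), there are three cases.

- If $k\in T$, take $v_k=\sigma_ks/\|s\|_1$. Then $\lambda\|v_k\|\le\|s\|/\|s\|_\infty\le\sqrt r$.
- If $k\in\operatorname{supp}s_i$ with $i\ne n$, take $v_k=S_{ki}s_i/\|s_i\|^2$. For $i<n$, we have $P_1v_k=0$. For $i>n$, we have $\lambda\|v_k\|\le\|s_i\|_1/\|s_i\|\le\sqrt r$.
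- Otherwise, take $v_k=0$.

Now (5) implies (4). With probability at least $1-LN^{-6}$, the conclusion of Lemma 2 therefore holds for every $n$.

On this event, suppose that round $n$ begins with the above $\mathcal V_0$. Then a multiple of $s_n$ is kept. By Lemma 1, every kept vector has the form $x=\sum_i\alpha_is_i$. Optimality forces $\alpha_i=0$ for $i<n$, since removing those terms preserves feasibility and lowers the norm.

By the triangle inequality, $\rho(x)\ge\rho(s_n)$, with equality only if every source in $x$ has the same value of $\rho$ as $s_n$. In that case, if $x$ involves two or more sources, then $\|x\|_0>\|s_n\|_0$. Thus only multiples of $s_n$ have the smallest key. By induction, the algorithm stops by round $L$, and it returns $X$. □

## Appendix C: Proof of Theorem 2

Put $\theta=r/N$, $\nu=\mathbb E|\xi|$ and $d=\theta L+\mu^2\log N$. Since $N>M$, the hypotheses give

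$$d\log N\le2r/C,\qquad\theta d\le2/C,\qquad rd\log N\le2M/C. \tag{13}$$

Below, $C$ is large and the implied constants do not depend on it. We use $O(N^2)$ estimates, each failing with probability $O(N^{-10})$.

*Step 1: basic estimates.* Bernstein's inequality gives the following.

- Each row of $S$ has at most $C_1d$ nonzero entries and squared norm at most $C_1d$, except with probability $N^{-11}$. We take $C_1\ge101$.
- Each $T_i=\operatorname{supp}s_i$ has size at most $2r$, and $0.95\nu r\le\|s_i\|_1\le1.05\nu r$.
- For $i\ne i'$, we have $\|(s_i)_{T_{i'}}\|_1\le0.05\nu r$.

We also need the following fact.

(∗) A submatrix of $S$ with fixed index sets and at least $0.9N$ rows has all its squared singular values in $[r/2,2r]$.

To prove it, replace by zero each row whose squared norm exceeds $C_1d$. By symmetry, a truncated row has covariance $\theta'I$ with $\theta'\le\theta$. Markov's inequality, applied to all its coordinates but one, gives $\theta'\ge0.99\theta$.

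The matrix Chernoff bound [19] concerns independent positive semidefinite matrices of order at most $L$ and norm at most $\beta$, whose sum has mean $\alpha I$. It places the spectrum of the sum in $[0.6\alpha,1.4\alpha]$, except with probability $2Le^{-c\alpha/\beta}$. Here $0.89r\le\alpha\le r$ and $\beta=C_1d$, so (∗) follows from (13). In particular, $S$ has rank $L$ and $\|S\|^2\le2r$.

We now verify Lemma 2 for $s=s_1$, $T=T_1$ and $\mathcal V_0=\{0\}$. The other sources are treated identically.

*Step 2: the choice of $a$.* Let $p=\min\{1/16,\,1/(8\theta L)\}$. Let $\tau$ be the largest number with $\Pr(|\xi|\ge\tau)\ge p$. Then $\Pr(|\xi|>\tau)\le p$, and the Paley–Zygmund inequality gives $\tau\ge1/4$.

Since $rp\ge(C/16)\log N$, the rows in which $|s_k|\ge\tau$ contain at least $rp/5$ disjoint pairs, formed in increasing order. Call a pair *good* if no other source is nonzero in both rows, and no other source exceeds $\tau$ in magnitude in either row. Given $s$, the pairs are independently good with probability at least $1-L\theta^2-2L\theta p\ge1/2$. So a good pair exists.

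Let $\{j,j'\}$ be the first good pair, and set

$$a=\frac{\sigma_je_j+\sigma_{j'}e_{j'}}{\sqrt2},\qquad\lambda=\frac{\|s\|_1}{\langle a,s\rangle}\lesssim r,\qquad h_i=\lambda\langle a,s_i\rangle.$$

Then $|h_i|\le\|s\|_1/2$ for $i\ne1$.

*Step 3: condition (i).* Let $J$ index the other sources that meet $\{j,j'\}$, and let $J'$ index the remaining other sources. Then $|J|\lesssim d$, and $h_i=0$ on $J'$. The set $\Omega=T\cup\bigcup_{i\in J}T_i$ has size $O(rd)$, which is at most $0.1N$ by (13).

For $i\in J$, let $T_i^*$ be the part of $T_i$ that meets no other source indexed by $J\cup\{1\}$. Condition on $s$ and on the rows in $T$. These determine $J$ and leave the other entries i.i.d. Then $\|(s_i)_{T_i^*}\|_1$ is a sum of independent terms in $[0,\mu]$, with mean at least

$$(N-|T|)\theta\nu(1-\theta)^{|J|}\ge0.99\nu r.$$

By Bernstein's inequality, it is at least $0.95\nu r$. Define

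$$z'=\sigma+\sum_{i\in J}\beta_i\operatorname{sgn}(s_i)_{T_i^*},\qquad\beta_i=\frac{h_i-\langle s_i,\sigma\rangle}{\|(s_i)_{T_i^*}\|_1}.$$

Then $|\beta_i|\le(0.525+0.05)/0.95<3/4$, and $\langle z',s_i\rangle=h_i$ for $i\in J\cup\{1\}$.

Let $S_{J'}$ consist of the columns in $J'$, and let $F$ be $S_{J'}$ with the rows in $\Omega$ set to zero. After also conditioning on the columns in $J$, (∗) gives $F^\top F\succeq(r/2)I$. Put

$$z=z'-F(F^\top F)^{-1}S_{J'}^\top z'.$$

Then $\langle z,s_i\rangle=h_i$ for all $i$, which says that $P_{\mathcal V}z=\lambda P_{\mathcal V}a$. Also $z_\Omega=z'$ and $\|z\|\le3\|z'\|\lesssim\sqrt{rd}$.

For $k\notin\Omega$, let $w=(F^\top F)^{-1}F^\top e_k$. Then $\|w\|\lesssim\sqrt d/r$ and

$$z_k=-\sum_{i\in J'}\sum_{l\in\Omega}w_iS_{li}z'_l.$$

The sets $\Omega$ and $J'$ depend only on the magnitudes of the entries of $S$. Neither $w$ nor $z'$ depends on the signs in the block $\Omega\times J'$. Given everything except those signs, $z_k$ is a Rademacher sum with variance at most $2r\|w\|^2\lesssim d/r$. Hoeffding's inequality gives $|z_k|\lesssim\sqrt{d\log N/r}$, which is at most $3/4$ by (13).

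*Step 4: conditions (ii) and (iii).* Let $S'$ consist of all columns except $s$, and let $F'$ be $S'$ with the rows in $T$ set to zero. By (∗), conditionally on $s$, we have $F'^\top F'\succeq(r/2)I$. Hence $\|S'\alpha\|\le2\|F'\alpha\|$ for all $\alpha$.

Let $u\in\mathcal E$, and let $\Delta=\|u-\gamma s-S'\alpha\|$ for any $\gamma$ and $\alpha$. Restricting to $T^c$ gives $\Delta\ge\|F'\alpha\|$. Therefore

$$\|u\|\le\|u-\gamma s\|\le\Delta+\|S'\alpha\|\le3\Delta,$$

which proves (ii).

For $k\in T$, take $v_k=\sigma_ks/\|s\|_1$, which has norm $O(r^{-1/2})$. For $k\notin T$, use the orthogonal decomposition $\mathcal U=\mathbb R^T\oplus\operatorname{col}(F')$. It gives $P_{\mathcal U}e_k=F'\alpha$, where $\alpha=(F'^\top F')^{-1}F'^\top e_k$ has norm $O(\sqrt d/r)$. Take

$$v_k=S'\alpha-\langle\sigma,S'\alpha\rangle\,s/\|s\|_1.$$

Then $P_{\mathcal U}e_k-v_k\in\mathbb R^T\cap\sigma^\perp$ and $\|v_k\|\lesssim\|S'\alpha\|\lesssim\sqrt{d/r}$.

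Thus (i)–(iii) hold with $\lambda\le K=O(rd)$, and (4) follows from (6) and (13). Apply Lemma 2 to each source, conditionally on $S$. Since $2r\le m$, all $L$ solutions are kept. □

## Appendix D: Proof of Theorem 3

Scale $s=s_1$ so that $s=\sigma$ and $\sigma_j=1$. As in Appendix B, conditions (i)–(iii) hold with $\mathcal V_0=\{0\}$, $a=e_j$, $z=\sigma$ and $\lambda=K=r$. Since $r\ge2$, (7) shows that both $r/m$ and $r^2L/(Mm)$ are $O(1/\log N)$.

Repeat Appendix A with $\log M$ in place of $\log N$, checking only the at most $M^2$ indices in the supports of the sources. Here $q_3=0$ and $\varepsilon=o(1)$. With probability tending to one, we obtain $q=q_1+q_2\in\Phi\mathcal U$ satisfying (12), with $\kappa\to1$ and with $\phi_k^\top q=o(1)$ uniformly on the other supports.

We next compute $\|q\|$. All asymptotic relations below hold in probability.

Write $e_j=s/r+u$, where $u\in\mathcal E$ and $\|u\|^2=1-1/r$. Then $Mq_1=\Phi s+rP_{\mathcal W}\Phi u$. Since $u\perp\mathcal V$, the second term is conditionally an isotropic Gaussian vector in $\mathcal W$. As $L\to\infty$,

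$$\|q_1\|^2\sim\frac rM+\frac{r(r-1)L}{M^2}.$$

We have $-g=P_{\mathcal E}\Phi^\top q_1$. Its component along $u/\|u\|$ is

$$\frac{r\|P_{\mathcal W}\Phi u\|^2+\langle\Phi u,\Phi s\rangle}{M\|u\|}=(1+o(1))\frac{\sqrt{r(r-1)}\,L}{M}+O(\|q_1\|).$$

Its other $r-2$ components are conditionally i.i.d. $\mathcal N(0,\|q_1\|^2)$. Since $\mathcal E\perp\mathcal V$ and $r=o(m)$, we have $\|q_2\|\sim\|g\|/\sqrt m$. Combining these estimates,

$$\|q\|^2\sim\frac rM+\frac{r(r-1)L}{M^2}+\frac{r(r-1)L^2}{M^2m}\sim\frac{\Theta}{2\log N}.$$

Suppose that $\Theta<1$. The columns outside all supports are independent of $q$, so on them $|\phi_k^\top q|\le\sqrt\Theta+o(1)<\kappa$. Step 4 of Appendix A finishes this case.

Suppose that $\Theta>1$. If a multiple of $s$ is optimal, linear programming duality gives a vector $q'$ satisfying (12) and $\|\Phi^\top q'\|_\infty\le\kappa$. The multiplier of $P_{\mathcal W}b$ is fixed here by pairing with $\Phi s$. Then $q'-q\perp\Phi\mathcal U$, so $\|q'\|\ge\|q\|$.

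However, for each fixed $\delta\in(0,1/2)$, with probability tending to one,

$$\|\Phi^\top y\|_\infty\ge(1-2\delta)\sqrt{2\log N}\,\|y\|\qquad\text{for all }y. \tag{14}$$

To see this, take a $1/M$-net of the unit sphere with at most $(3M)^M=\exp(N^{o(1)})$ points. At each point, the bound with $1-\delta$ fails with probability at most $\exp(-N^\delta)$. The bound extends to the sphere because $\max_k\|\phi_k\|=O(\sqrt M)$.

For small $\delta$, (14) contradicts $\|\Phi^\top q'\|_\infty\le\kappa$. □

## Appendix E: Proof of Theorem 4

Let $H_\alpha$ denote the orthonormal multivariate Hermite polynomials. By the Cauchy–Schwarz inequality, it suffices to prove

$$\Xi:=\sum_{0<|\alpha|+|\beta|\le D}\big(\mathbb E_{\mathbb P}H_\alpha(\Phi)H_\beta(Y)\big)^2\le2e^{-\Lambda/2}.$$

*Step 1: the Hermite coefficients.* For $X^\top X=I$, put $\eta_{\alpha\beta}(X)=\mathbb E H_\alpha(\Phi)H_\beta(\Phi X)$. Let $U$ and $V$ be matrices of variables, of sizes $M\times N$ and $M\times L$. The Hermite generating function gives

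$$\sum_{\alpha,\beta}\eta_{\alpha\beta}(X)\frac{U^\alpha V^\beta}{\sqrt{\alpha!\beta!}}=\mathbb E\,e^{\langle U,\Phi\rangle+\langle V,\Phi X\rangle-\|U\|_F^2/2-\|V\|_F^2/2}=e^{\langle U,VX^\top\rangle}.$$

So only terms with $|\alpha|=|\beta|$ occur.

The normalized monomials on the left are orthonormal when $U$ and $V$ are standard complex Gaussian. Take the inner product of the parts of bidegree $(n,n)$ for two matrices $X$ and $X'$, and integrate over $U$. This gives

$$\sum_{|\alpha|=|\beta|=n}\eta_{\alpha\beta}(X)\eta_{\alpha\beta}(X')=\frac1{n!}\,\mathbb E_V\big(\operatorname{Tr}VX^\top X'V^*\big)^n. \tag{15}$$

Thus $\Xi$ is the sum of (15) over $1\le n\le D/2$, averaged over independent copies $X=SA$ and $X'=S'A'$. The trace equals $\operatorname{Tr}(BA')$, where

$$B=V^*VA^\top S^\top S',\qquad\|B\|_F\le\|V\|^2\|S^\top S'\|_F.$$

*Step 2: averaging over the mixing matrix.* Terms with odd $n$ vanish by symmetry. For even $n$, we use a comparison of Haar and Gaussian matrices in the manner of [20].

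A standard Gaussian $L\times L$ matrix has a polar decomposition $G=O|G|$, with $O$ Haar and independent of $|G|$. By invariance, $\mathbb E|G|=\gamma I$. We have $\mathbb E\operatorname{Tr}|G|^2=L^2$ and $\mathbb E\operatorname{Tr}|G|^4\le3L^3$, so Hölder's inequality gives $\gamma^2\ge L/3$. By Jensen's inequality,

$$\mathbb E_{A'}|\operatorname{Tr}BA'|^{2k}\le\gamma^{-2k}\,\mathbb E_G|\operatorname{Tr}BG|^{2k}\le(2k-1)!!\,\big(3\|B\|_F^2/L\big)^k.$$

Since $L\le M$ and $4k\le D\le M$, Gaussian concentration also gives $\mathbb E\|V\|^{4k}\le(C_2M)^{2k}$.

*Step 3: averaging over the supports.* Let $\omega$ count the rows that are nonzero in both $S$ and $S'$. Then $\|S^\top S'\|_F\le4\omega/r$, and

$$\Pr(\omega\ge w)\le\binom{Lr}{w}\Big(\frac{Lr}N\Big)^w\le e^{-\Lambda w}.$$

Using $w^{2k}e^{-\Lambda w/2}\le(4k/(e\Lambda))^{2k}$ and $\Lambda\ge2$, we obtain

$$\mathbb E\omega^{2k}\le2e^{-\Lambda/2}\big(4k/(e\Lambda)\big)^{2k}.$$

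Finally, $(2k-1)!!/(2k)!=1/(2^kk!)\le(e/(2k))^k$. Therefore

$$\Xi\le2e^{-\Lambda/2}\sum_{1\le k\le D/4}\left(\frac{C_3M^2k}{Lr^2\Lambda^2}\right)^k.$$

For small $c$, each ratio in parentheses is at most $1/2$, so the sum is at most $1$. □
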